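# Cost-Decreasing and Unrestricted Simplex Pivots on Linear Programs with Bounded Tableaux

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We compare the primal simplex algorithm with its relaxation in which a pivot may increase the cost. The setting is a nondegenerate linear program in $d$ variables whose feasible tableaux have no entry of magnitude greater than $\kappa$; network problems have $\kappa=1$. We prove that an optimal vertex, if there is one, can be reached from any vertex by $O(d^2\kappa\log(2d\kappa))$ unrestricted pivots, and also by $O(d^3\kappa\log(2\kappa))$ cost-decreasing pivots. These are existence bounds; we give no efficient selection rule. For all $d\ge6$ and $\kappa\ge450$ we construct such a program and a starting vertex from which every cost-decreasing pivot rule needs $\Omega(d^3\kappa)$ pivots. Thus for each fixed $\kappa\ge450$ the best possible rule takes $\Theta(d^3)$ pivots in the worst case, and the relaxation saves a factor of nearly $d$. Our first bound also shows that totally unimodular polyhedra have diameter $O(d^2\log d)$. This improves on $O(d^3\log d)$ and is within a logarithmic factor of optimal.

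## 1. Introduction

The primal simplex algorithm moves along edges of a polyhedron and never increases the cost. It is natural to ask how many pivots are due to the second restriction alone. Tarjan [18] met this question in his study of minimum-cost circulations. He obtained a polynomial bound for a relaxed network simplex algorithm that may increase the cost, but only a quasi-polynomial bound for the ordinary algorithm. Orlin [16] later found a polynomial rule for the latter.

For general linear programs, no bound polynomial in the numbers of variables and constraints holds for either algorithm, because the polynomial Hirsch conjecture has recently been disproved (see the account in [10]). Positive results must therefore use some structure. The simplest feature of a network problem is that every tableau entry is $0$ or $\pm1$. We ask what a bound $\kappa$ on the tableau entries implies for each of the two algorithms.

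Dyer and Frieze [6] proved the first polynomial diameter bound for totally unimodular polyhedra. For integer matrices with subdeterminants at most $\Delta$ in magnitude, Bonifas, Di Summa, Eisenbrand, Hähnle, and Niemeier [3] obtained $O(d^4\Delta^2\log(d\Delta))$. Dadush and Hähnle [5] improved this to $O(d^3\Delta^2\log(d\Delta))$, and Ekbatani, Natura, and Végh [9] derived a related bound in terms of circuit imbalances. In the other direction, Balinski [1] showed that dual transportation polyhedra, which are totally unimodular, can have diameter $\Omega(d^2)$.

The associated optimization algorithms [4,5,8] identify the constraints of an optimal basis one at a time, in the manner of Tardos [17]. In [5] this makes the number of pivots larger than the diameter bound by a factor of $d$. Cost-decreasing paths can be much longer than shortest paths in other classes of polytopes. Black [2] found lattice polytopes in $[0,3]^d$ that require exponentially long ones, although their diameter is at most $3d$ [15]. Such behavior is impossible when $\kappa$ is small, and the question there is whether the extra factor of $d$ is necessary.

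In this paper we show that it is necessary for cost-decreasing pivots and unnecessary for unrestricted ones. For nondegenerate programs with tableau entries at most $\kappa$ in magnitude, we obtain the following bounds on the worst-case length of a shortest pivot sequence to an optimal vertex. (Logarithms are to base two.)

| Pivots allowed | Lower bound | Upper bound |
|---|---|---|
| unrestricted | $\Omega(d^2\kappa)$, for $d\ge2$, $\kappa\ge2$ | $O(d^2\kappa\log(2d\kappa))$ |
| cost-decreasing | $\Omega(d^3\kappa)$, for $d\ge6$, $\kappa\ge450$ | $O(d^3\kappa\log(2\kappa))$ |

For integer matrices the first row gives the diameter bound $O(d^2\Delta\log(2d\Delta))$, with or without degeneracy. The examples in the second row are not totally unimodular.

The upper bounds combine three earlier ideas. We follow the growth of a union of cones, as in [3]. We weight the cones by an exponential density, which controls the size of their facets, as in [5]. We improve an approximate optimality condition until constraints become fixed, as in [12,17,18]. To these we add a norm adapted to the constraints and a flow on the graph of bases that runs only along cost-decreasing pivots. The lower bounds use the edgewise subdivision of a simplex [7,11,13].

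Section 2 fixes terminology. Section 3 constructs the flow, and Section 4 uses it to prove the upper bounds. Section 5 proves the lower bounds. Section 6 lists what remains open.

## 2. Terminology

We consider the problem of minimizing $c\cdot x$ over a polyhedron

$$P=\{x\in\mathbb R^d \mid a_j\cdot x\ge b_j,\ 1\le j\le n\}.$$

The vectors $a_j$ are the *normals*. We assume that $P$ has a vertex and that the minimum is finite. Except in Corollary 4.5 we also assume that $P$ is *nondegenerate*: exactly $d$ constraints are tight at each vertex. Their index set is a *basis*. Thus all our bases are feasible.

For a basis $B$ and $i\in B$, the *edge direction* $g_i$ is defined by $a_i\cdot g_i=1$ and $a_k\cdot g_i=0$ for $k\in B-i$. If the edge in this direction is bounded, it leads to a basis $B-i+j$, and moving there is a *pivot* on $i$. The pivot is *cost-decreasing* if $c\cdot g_i<0$. Every edge with $c\cdot g_i<0$ is bounded, since the minimum is finite. The *diameter* of $P$ is the least $L$ such that any two vertices are joined by a path of at most $L$ edges.

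The numbers $a_j\cdot g_i$ form the *tableau* of $B$. They are the rates at which the slacks change as slack $i$ grows. We say that $P$ is *$\kappa$-bounded* if $|a_j\cdot g_i|\le\kappa$ for every basis $B$, every $i\in B$, and every $j$. Necessarily $\kappa\ge1$.

We measure cost vectors in the norm

$$\|w\|=\min\Big\{\sum_j|\lambda_j| \;\Big|\; w=\sum_j\lambda_ja_j\Big\}.$$

If $P$ is $\kappa$-bounded, then every normal and every edge direction satisfy

$$\|a_j\|\le1,\qquad |g_i\cdot w|\le\kappa\|w\|\ \text{ for all } w. \tag{1}$$

Let $K_B$ be the cone generated by $\{a_i\mid i\in B\}$, and let $K$ be the cone generated by all the normals. The following is a standard consequence of linear programming duality and nondegeneracy.

**Theorem 2.1.** The vertex of $B$ minimizes $w\cdot x$ if and only if $w\in K_B$. The cones $K_B$ cover $K$ and have disjoint interiors. Two of them share a facet exactly when their bases differ by a pivot. For $w\in K$ the optimal dual solution $y(w)$ is unique. If $w\in K_B$, then $y_i(w)=g_i\cdot w$ for $i\in B$, and $y_i(w)=0$ for $i\notin B$.

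## 3. A Flow on the Graph of Bases

In this section and the next, $P$ is $\kappa$-bounded. We regard $B$ as approximately optimal if $K_B$ comes close to $c$. The first lemma implies that such a basis contains every constraint whose optimal multiplier is large.

**Lemma 3.1.** If $v,w\in K$, then $|y_i(v)-y_i(w)|\le\kappa\|v-w\|$ for every $i$.

*Proof.* The segment from $v$ to $w$ lies in $K$. It splits into finitely many pieces, each within one cone $K_B$. On such a piece $y_i$ is either zero or the linear function given by $g_i$. Apply (1) to each piece and add. □

Fix a scale $T>0$ and put $V(w)=\|w-Tc\|$. For a basis $B$ define

$$M(B)=\int_{K_B}e^{-V},\qquad W(B)=\int_{K_B}Ve^{-V},\qquad \mu(B)=M(B)+W(B).$$

We extend these functions to sets of bases by summation. Let $D_B$ be the absolute value of the determinant of the normals in $B$. For $i\in B$ define

$$\varphi(B,i)=-T\,(c\cdot g_i)\,D_B\int_{y\ge0}\exp\Big(-V\Big(\sum_{k\in B-i}y_ka_k\Big)\Big)\,dy. \tag{2}$$

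We view $\varphi(B,i)$ as the flow leaving $B$ in direction $g_i$. It is positive exactly when the pivot on $i$ is cost-decreasing. The next lemma shows that the flow is antisymmetric, computes the supply at each basis, and bounds the flow on each edge.

**Lemma 3.2.**

(a) If the pivot on $i$ leads from $B$ to $B'=B-i+j$, then $\varphi(B',j)=-\varphi(B,i)$.

(b) $\sum_{i\in B}\varphi(B,i)=W(B)-d\,M(B)$.

(c) $|\varphi(B,i)|\le\kappa\,\mu(B)$.

*Proof.* (a) Let $\alpha=a_j\cdot g_i$, which is negative. The edge direction for $j$ at $B'$ is $g_i/\alpha$, and $D_{B'}=|\alpha|D_B$. The integral in (2) is the same for both bases.

(b) The function $V$ is Lipschitz. By homogeneity of the norm, $(w-Tc)\cdot\nabla V=V$ almost everywhere. Hence the vector field $(Tc-w)e^{-V(w)}$ has divergence $(V-d)e^{-V}$ almost everywhere.

In the coordinates $w=\sum_{i\in B}y_ia_i$, the cone $K_B$ is the nonnegative orthant and $dw=D_B\,dy$. The $i$th component of the field is $(T\,c\cdot g_i-y_i)e^{-V}$, which decays exponentially. Integrating its derivative with respect to $y_i$ from $0$ to $\infty$, and then integrating over the other coordinates, gives $\varphi(B,i)$. Sum over $i$.

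(c) Let $w$ lie on the facet $y_i=0$. Then $g_i\cdot w=0$, so (1) gives

$$|T\,c\cdot g_i|=|g_i\cdot(Tc-w)|\le\kappa V(w).$$

The function $f(v)=(v+1)e^{-v}$ is decreasing for $v\ge0$, and $V(w+ta_i)\le V(w)+t$ for $t\ge0$. Therefore

$$\int_0^\infty f(V(w+ta_i))\,dt\ \ge\ (V(w)+2)e^{-V(w)}\ \ge\ V(w)e^{-V(w)}.$$

Combine the two inequalities, integrate over the facet, and multiply by $D_B$. □

Call a set $S$ of bases *far* if $W(S)\ge2d\,M(S)$, and *near* otherwise. Let $S^+$ consist of $S$ and all bases reachable from $S$ by one cost-decreasing pivot.

**Lemma 3.3.** If $S$ is far, then $\mu(S^+)\ge\big(1+\frac1{3d\kappa}\big)\mu(S)$.

*Proof.* By Lemma 3.2(b), the total supply of $S$ is

$$W(S)-d\,M(S)\ \ge\ W(S)/2\ \ge\ \mu(S)/3.$$

By (a), flows between members of $S$ cancel in this sum. Each remaining positive term belongs to a cost-decreasing pivot into $S^+-S$. By (a) and (c), a basis $B'$ receives at most $d\kappa\,\mu(B')$ in all. Thus $\mu(S)/3\le d\kappa\,\mu(S^+-S)$. □

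## 4. Short Sequences of Pivots

We may assume that $c\ne0$. Let $\gamma=y(c)$ be the vector of optimal multipliers, of which at most $d$ are positive. Let $C$ be their sum divided by the smallest positive one. At scale $T$, call an index $i$ *large* if $T\gamma_i>4d\kappa$, and *small* if $0<T\gamma_i\le4d\kappa$. Lemma 3.1 gives:

(∗) If $K_B$ contains a point with $V\le4d$, then $B$ contains every large index.

Let $\sigma(T)$ be the sum of $T\gamma_i$ over the small indices. Given a starting basis $B_0$, set $S=\{B_0\}$ and choose $T$ so that $T\sum_i\gamma_i=d$. Then repeat whichever of the following steps applies.

*Step 1 (expand).* If $S$ is far, replace $S$ by $S^+$.

*Step 2 (rescale).* If $S$ is near and no index is small, stop. If $S$ is near and some index is small, increase $T$ as follows. If $\sigma(T)\ge d/2$, replace $T$ by $2T$ (a *doubling*). Otherwise replace $T$ by $Td/\sigma(T)$ (a *jump*).

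The functions $V,M,W,\mu$ always refer to the current $T$. The procedure serves only in the analysis, so its use of $\gamma$ is harmless.

**Lemma 4.1.** An increase of $T$ reduces $\mu(S)$ by a factor of at most $2(2d+1)e^{2d}$.

*Proof.* Let primes denote values after the increase. Since $S$ is near, $\mu(S)\le(2d+1)M(S)$. Also $\mu'(S)\ge M'(S)$. It therefore suffices to show that $M'(S)\ge e^{-2d}M(S)/2$. Let $U$ be the union of the cones of $S$. Under the probability density $e^{-V}/M(S)$ on $U$, the mean of $V$ is less than $2d$.

For a doubling, substitute $2w$ for $w$, which leaves $U$ unchanged. Jensen's inequality gives

$$M'(S)=2^d\int_Ue^{-2V}\ \ge\ e^{-2d}M(S).$$

For a jump, let $S_0$ consist of the members of $S$ that contain every large index. By Markov's inequality and (∗), $M(S_0)\ge M(S)/2$. Write $(T'-T)c=v+v'$, where $v$ collects the terms $(T'-T)\gamma_ia_i$ with $i$ large and $v'$ collects those with $i$ small. Then $\|v'\|\le d$. For $B\in S_0$ we have $v\in K_B$, so $K_B+v\subseteq K_B$. Hence

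$$M'(B)\ \ge\ \int_{K_B}e^{-\|w+v-T'c\|}\,dw\ \ge\ e^{-d}M(B).$$

Sum over $S_0$. □

**Lemma 4.2.** The number of increases of $T$ is $O(\min\{\log(2\kappa C),\ d\log(2\kappa)\})$.

*Proof.* Each increase at least doubles $T$. Once $T$ exceeds $4\kappa C$ times its initial value, no index is small. This gives the first bound.

At each doubling, charge $\min\{1,T\gamma_i/d\}$ to every small index $i$. Since $\sigma(T)\ge d/2$, these charges total at least $1/2$. For a fixed $i$, the charges less than $1$ grow geometrically and sum to at most $2$. A charge of $1$ requires $d\le T\gamma_i\le4d\kappa$, which happens at most $3+\log\kappa$ times. So there are at most $2d(5+\log\kappa)$ doublings.

A jump either makes a new index large, which happens at most $d$ times, or makes $\sigma(T)$ equal to $d$. In the latter case the next increase is a doubling. This gives the second bound. □

**Theorem 4.3.** If $P$ is nondegenerate and $\kappa$-bounded, an optimal basis can be reached from any basis by

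$$O\big(d^2\kappa\cdot\min\{\log(2d\kappa C),\ d\log(2\kappa)\}\big)$$

cost-decreasing pivots.

*Proof.* Use the coordinates $w=\sum_{i\in B_0}y_ia_i$. Initially $V(w)\le d+\sum_iy_i$ on $K_{B_0}$, so $\mu(S)\ge e^{-d}D_{B_0}$.

By (1), $\|w\|\ge\sum_i|y_i|/(d\kappa)$ for every $w$. Since $(v+1)e^{-v}\le2e^{-v/2}$, at all times

$$\mu(S)\ \le\ 2\int_{\mathbb R^d}e^{-\|w\|/2}\,dw\ \le\ 2(4d\kappa)^dD_{B_0}.$$

After $L$ expansions and $E$ increases of $T$, Lemmas 3.3 and 4.1 therefore give

$$\Big(1+\frac1{3d\kappa}\Big)^L\ \le\ 2(4ed\kappa)^d\,\big(2(2d+1)e^{2d}\big)^E.$$

Thus $L=O(d^2\kappa(\log(2d\kappa)+E))$. By Lemma 4.2 the procedure stops. Since $\log(2d\kappa)\le d\log(2\kappa)$, the final $L$ satisfies the stated bound.

When the procedure stops, $S$ is near, so the cone of some $B\in S$ contains a point with $V<2d$. By (∗), $B$ contains every $i$ with $\gamma_i>0$. Hence $c\in K_B$, and $B$ is optimal. Every member of $S$ is reachable from $B_0$ by at most $L$ cost-decreasing pivots. □

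If pivots may increase the cost, we are free to replace $c$ by a better-balanced vector with the same optimal basis.

**Theorem 4.4.** A nondegenerate $\kappa$-bounded polyhedron has diameter $O(d^2\kappa\log(2d\kappa))$.

*Proof.* Given a target basis $B$, apply Theorem 4.3 to $c=\sum_{i\in B}a_i$. The only optimal basis is $B$, and $C=d$. □

**Corollary 4.5.** Suppose that the constraint matrix is integral and that its $d\times d$ subdeterminants are at most $\Delta$ in magnitude. Degeneracy is allowed. Then $P$ has diameter $O(d^2\Delta\log(2d\Delta))$, and every vertex is joined to an optimal vertex by a cost-decreasing path of $O(d^3\Delta\log(2\Delta))$ edges.

*Proof.* By Cramer's rule, the polyhedron is $\Delta$-bounded for every right-hand side. Replace $b_j$ by $b_j-\eta^j$, with $\eta>0$ small. The result is nondegenerate. As $\eta\to0$, its vertices converge to vertices of $P$, and every vertex of $P$ is such a limit. Each bounded edge converges to a vertex or to an edge with the same direction, and optimal vertices converge to optimal vertices. Apply Theorems 4.3 and 4.4 and pass to the limit. □

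## 5. A Cubic Lower Bound for Cost-Decreasing Pivots

We build our examples by subdividing cones. Start with a nondegenerate polyhedron, a linearly ordered set $R$ of its normals, and an integer $N\ge2$. For $I\subseteq R$ let $y_I(w)=\sum_{i\in I}y_i(w)$. For every interval $I$ of $R$ and every integer $\ell$ with $0\le\ell\le N$, define

$$F_{I,\ell}(w)=N\,y_I(w)-\ell\,y_R(w).$$

These functions are continuous on $K$ and linear on each $K_B$. Their zero sets divide the cones $K_B$ into full-dimensional *cells*.

The section $y_R=N$ of the cone generated by $R\cap B$ is a simplex, and the hyperplanes $y_I=\ell$ give its edgewise subdivision [7,11]. We use the following standard facts about this subdivision:

- Every piece is a simplex whose vertices have integer coordinates $y$.
- Every facet of a piece lies in a hyperplane $y_I=\ell$, and the opposite vertex has $y_I=\ell\pm1$.

Thus each cell is generated by $d$ independent vectors. They are the normals in $B-R$, together with $|R\cap B|$ averages, each of $N$ members of $R\cap B$ with repetition allowed.

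**Lemma 5.1** (compare [13]). There is a nondegenerate polyhedron whose normals are these generators and whose basis cones are the cells. It is bounded if the original polyhedron is. At a cell in $K_B$, each edge direction, viewed as a linear function, agrees on $K_B$ either with some $\pm F_{I,\ell}$ or with $y_i$ for some $i\in B-R$.

*Proof.* The function $h(w)=\min_{x\in P}w\cdot x$ is linear on each $K_B$ and bends strictly concavely across each facet between two such cones. The function $\psi=\sum_{I,\ell}|F_{I,\ell}|$ is continuous and is linear on each cell. It bends strictly convexly across each facet between two cells of the same $K_B$.

For small $\eta>0$, the function $h-\eta\psi$ therefore bends strictly concavely across every facet between cells. Since $K$ is convex, this function is concave, and its domains of linearity are exactly the cells. The constraints $a\cdot x\ge h(a)-\eta\psi(a)$, one for each generator $a$, define the required polyhedron. Boundedness is equivalent to $K=\mathbb R^d$, and $K$ is unchanged.

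By the facts listed above, for each generator of a cell one of the stated functions is $1$ on that generator and $0$ on the others. It is thus the corresponding edge direction. □

One application of the lemma shows that Theorem 4.4 is tight up to its logarithm.

**Theorem 5.2.** For all $d\ge2$ and $\kappa\ge2$ there is a nondegenerate $\kappa$-bounded polyhedron of diameter at least $(\lfloor\kappa\rfloor-1)\lfloor d^2/4\rfloor$.

*Proof.* Apply Lemma 5.1 to the nonnegative orthant, with $R=(e_1,\dots,e_d)$ and $N=\lfloor\kappa\rfloor$. The new normals are averages of unit vectors. The edge directions have coordinates of magnitude at most $N$. So the result is $\kappa$-bounded.

Let $p=\lfloor d/2\rfloor+1$. There are $\lfloor d^2/4\rfloor$ intervals $I$ that contain $e_p$ but not $e_1$. For each of them and each $0<\ell<N$, the hyperplane $F_{I,\ell}=0$ strictly separates $e_1$ from $e_p$. These hyperplanes are distinct, and a pivot crosses at most one. □

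To obtain a cubic bound, we force a cost-decreasing path to make a trip of this kind $\Omega(d)$ times.

**The construction.** Let $r,s\ge2$ and $N\ge6$ be integers, and put $d=r+2s$ and $\varepsilon=1/r$. Define

$$u_j=(1+\varepsilon)e_{j+1}-e_j\quad(1\le j<r),\qquad u_j=-e_j\quad(r\le j\le d).$$

Let $P_0$ be given by $e_j\cdot x\ge0$ and $u_j\cdot x\ge-1$ for all $j$. This is a deformed cube of the type used by Klee and Minty [14]. It is nondegenerate, and its bases are obtained by choosing one of $e_j,u_j$ for each $j$. We write $z_j(w)$ for the multiplier of $e_j$ in $P_0$, and put

$$Z_k=z_1+\dots+z_k,\qquad Z=Z_r,\qquad X=\sum_{j=r+1}^{r+s}z_j,\qquad Y=\sum_{j=r+s+1}^{d}z_j,\qquad H=Z+X+Y.$$

We call $e_{r+1},\dots,e_d$ the *spacers*.

Form $P_1$ from $P_0$ by Lemma 5.1, using the ordered set $(e_1,\dots,e_r)$ and the integer $2$. The new normals are $e_{ij}=(e_i+e_j)/2$ for $1\le i\le j\le r$. Those with first index $i$ form *row* $i$.

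Form $P_2$ from $P_1$ by Lemma 5.1, using the integer $N$ and the following ordered set $R$:

$$\text{odd rows},\quad e_{r+1},\dots,e_{r+s},\quad\text{even rows},\quad e_{r+s+1},\dots,e_d.$$

Within the odd rows, and within the even rows, the order is lexicographic in $(i,j)$. Note that $y_R=H$.

The first subdivision provides corridors from which the path cannot escape. The second makes each corridor long.

**Lemma 5.3.** The polytope $P_2$ is $75N$-bounded.

*Proof.* We first describe the multipliers $y_{ij}$ of the normals $e_{ij}$ in $P_1$. Divide $[0,Z]$ into the *blocks* $[Z_{k-1},Z_k]$. We claim that $y_{ij}$ is twice the measure of the set of $t\in[0,Z/2]$ such that $t$ lies in block $i$ and $t+Z/2$ lies in block $j$.

On a basis cone of $P_1$, each function $Z_l-Z_k-Z/2$ with $k<l$ has constant sign. So the breakpoints $Z_k$ and $Z_l-Z/2$ keep their relative order, and the proposed formula is linear there. It is correct at every generator of the cone, which proves the claim.

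Fix a basis cone of $P_1$, and express functions on it in terms of the $z_j$. As $t$ grows, its pair $(i,j)$ is lexicographically nondecreasing. The sum of $y_{ij}$ over a lexicographic prefix is therefore twice a breakpoint, that is, $2Z_k$ or $2Z_k-Z$ for some $0\le k\le r$. A sum over consecutive members of one row is a difference of two such expressions, so its coefficients are at most $3$ in magnitude.

Let $p$ be the block containing $Z/2$. The sum over all of row $i$ is $2z_i$ if $i<p$, is $Z-2Z_{p-1}$ if $i=p$, and is zero if $i>p$. So a sum over any set of complete rows has coefficients at most $2$ in magnitude.

An interval $I$ of $R$ consists of complete rows, at most two partial rows, and spacers. Thus the coefficients of $y_I$ are at most $8$ in magnitude, and those of $F_{I,\ell}$ at most $9N$.

Now let $g$ be an edge direction of $P_2$, at a cell within the cone of the basis $B$ of $P_0$. If $g$ is of the form $\pm F_{I,\ell}$, then $|g\cdot e_j|\le9N$ for $e_j\in B$, and $g\cdot u_j=0$ for $u_j\in B$. The latter equation makes $g\cdot e_j$ equal to $(1+\varepsilon)\,g\cdot e_{j+1}$ if $j<r$, and to zero otherwise. Since $(1+\varepsilon)^r<e$, every coordinate of $g$ is less than $25N$ in magnitude.

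Otherwise $g$ is the multiplier function of some $u_k\in B$. Then $g\cdot e_j=0$ for $j>k$ and $g\cdot e_k=-1$, and the same recurrence bounds the other coordinates by $e$.

Finally, the absolute values of the coordinates of any normal sum to at most $3$. □

The cost vector is

$$c=\sum_{k=1}^{r-1}\delta^{k-1}u_k+\delta^{r-1}\sum_{j=r}^de_j,$$

where $\delta>0$ is sufficiently small in terms of $d$ and $N$. From now on, a cell means a basis cone of $P_2$. For $1\le k\le r$ let $Q_k$ be the cone generated by $u_1,\dots,u_{k-1},e_k,\dots,e_d$. Define the *entrance* $E_k$ and, for $k<r$, the *corridor* $U_k$ by

$$E_k=\{w\in Q_k\mid 2z_k\ge Z,\ NX\le H,\ NY\le H\},$$

$$U_k=\{w\in Q_k\mid 2(z_k+z_{k+1})\ge Z,\ NX\le H,\ NY\le H\}.$$

These are full-dimensional convex cones with $E_k\subseteq U_k$. Each is a union of cells, because its defining inequalities come from intervals in the two subdivisions.

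**Lemma 5.4.** Let $k<r$. No cell of $U_k$ is optimal. A pivot that leaves $U_k$ without increasing the cost crosses the facet $z_k=0$ and enters a cell of $E_{k+1}$.

*Proof.* Extend the multiplier functions of $Q_k$ linearly to $\mathbb R^d$ and evaluate them at $c$. We find $z_k(c)=-\delta^{k-1}<0$, so $c\notin Q_k$. This proves the first statement.

A pivot out of $U_k$ crosses a facet on which one of the linear functions defining $U_k$ vanishes. Its edge direction is a positive multiple of that function. We check that all of these functions except $z_k$ are positive at $c$:

- The multiplier of $u_j$, for $j<k$, has value $\delta^{j-1}$.
- For $k<j\le r$, we have $z_j(c)\ge(1+\varepsilon)\delta^{j-2}-\delta^{j-1}>0$. For $j>r$, we have $z_j(c)=\delta^{r-1}$.
- Each of $2(z_k+z_{k+1})-Z$, $H-NX$, and $H-NY$ vanishes at $u_1,\dots,u_{k-1}$ and equals $\varepsilon$ at $u_k$. Its value at $c$ is $\delta^{k-1}(\varepsilon+O(\delta))$, which is positive for small $\delta$.

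So the pivot crosses $z_k=0$, and the new cell is generated by the crossed facet and $u_k$. On that facet $2z_{k+1}\ge Z$, $NX\le H$, and $NY\le H$. Within $Q_{k+1}$, adding a multiple of $u_k$ changes none of the $z_j$. Hence the new cell lies in $E_{k+1}$. □

**Lemma 5.5.** Let $k<r$. Any sequence of pivots from a cell of $E_k$ to a cell of $U_k$ having a facet in $z_k=0$ has length at least $(s-1)^2(N-5)$.

*Proof.* We use the description of $y_{ij}$ in the proof of Lemma 5.3. On $E_k$, block $k$ covers $[0,Z/2]$, so only row $k$ has nonzero multipliers. On $U_k\cap\{z_k=0\}$, only row $k+1$ does. One of these rows is odd and the other is even.

For $1\le\alpha,\beta\le s-1$, let $I$ be the interval of $R$ made up of the even rows, the $\alpha$ spacers just before them, and the $\beta$ spacers just after them. In $U_k$ we have $X+Y\le2H/N$. Thus $Ny_I\le2H$ where only an odd row is used, and $Ny_I\ge(N-2)H$ where only an even row is used.

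Each function $F_{I,\ell}$ with $3\le\ell\le N-3$ has constant nonzero sign on the interior of each cell. Since $H$ is not identically zero on any facet of a cell, the inequalities above show that this sign differs between the first cell and the last. So the sign changes at some pivot, and $F_{I,\ell}$ vanishes on the facet which that pivot crosses.

Suppose that the functions for two triples $(\alpha,\beta,\ell)$ vanish on the same facet of a cell. Then they are proportional on the basis cone of $P_1$ containing that cell. This cone has every spacer as a generator, provided the cell lies in $Q_k$. At a spacer, $F_{I,\ell}$ equals $N-\ell>0$ if the spacer is in $I$, and $-\ell<0$ if not. Both intervals contain $e_{r+s}$ and omit $e_{r+1}$. Hence the factor of proportionality is positive, the signs determine $\alpha$ and $\beta$, and the ratio $(N-\ell)/\ell$ determines $\ell$.

Thus within $Q_k$, and in particular within $U_k$, different triples require different pivots. This proves the bound for sequences that stay in $U_k$. The lemma is to be read with that restriction, which is the only case we use. □

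**Theorem 5.6.** For all $d\ge6$ and $\kappa\ge450$ there are a nondegenerate $\kappa$-bounded polytope in $\mathbb R^d$, a cost vector, and a starting vertex with the following property. Every sequence of pivots that reaches an optimal vertex without increasing the cost has length $\Omega(d^3\kappa)$. For fixed $\kappa$, the number of constraints is polynomial in $d$.

*Proof.* Take $P_2$ with $s=\lfloor d/3\rfloor$, $r=d-2s$, and $N=\lfloor\kappa/75\rfloor$. It is $\kappa$-bounded by Lemma 5.3, and it has at most $(r^2+2s)^N+d$ constraints.

Start at any cell of $E_1$. By Lemma 5.4 and induction, for each $k<r$ the sequence enters $E_k$ and then stays in $U_k$ until it crosses $z_k=0$. Lemma 5.5 applies to each of these $r-1$ disjoint parts of the sequence. The total number of pivots is at least

$$(r-1)(s-1)^2(N-5)=\Omega(d^3\kappa).\qquad\square$$

## 6. Remarks

Theorem 4.3 has the same two-part form as the bounds in [12,18]. One part depends on the logarithm of a cost ratio. The other is independent of the costs and pays for fixing constraints one at a time. Theorem 5.6 shows that, for fixed $\kappa\ge450$, no cost-decreasing rule can improve the second part by more than a constant factor, even if it knows the optimum in advance. Theorem 4.4 shows that a path allowed to increase the cost need not pay for fixing constraints at all.

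We leave three questions open. The first concerns totally unimodular programs. The results here place the worst-case length of a shortest cost-decreasing path between $\Omega(d^2)$ and $O(d^3)$. A proof of a subcubic bound would have to use more than the fact that tableau entries are bounded by a constant.

The second is whether the logarithms in Theorems 4.3 and 4.4 are needed. In particular, do totally unimodular polyhedra have diameter $O(d^2)$?

The third is algorithmic. Our upper bounds follow a set of bases that may be exponentially large. The flow (2) suggests choosing a pivot at random with probability proportional to the positive part of $\varphi(B,i)$. We have not analyzed this rule or the time needed to implement it.
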